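# STILL: No-Regret Learning with Polylogarithmic 2-Variation, and Oracle-Efficient $\tilde O(\epsilon^{-2})$ Value-Based Imitation

Claude

*Autonomous unpublished manuscript*

## Abstract

In actor–critic dynamics each policy depends on all earlier critics, and the usual analyses pay for this with a sample size polynomial in the number of rounds $N$. We show that a different actor avoids this cost with no loss in the order of its regret. We give a deterministic algorithm over $A$ actions with minimax regret $O(\sqrt{N\log A})$ whose iterates have 2-variation $O(\log^3N\log^2A)$ on every bounded gain sequence. It therefore makes only $\tilde O(\xi^{-2})$ moves larger than $\xi$, at all resolutions $\xi$ at once. Hedge can be forced to make $\Omega(\sqrt N)$ moves of constant size.

Suppose this algorithm runs at every state against any bounded adaptive critic. Then all $N$ policies can be evaluated online on a fixed state distribution from $\tilde O(d/\alpha^2)$ held-out samples, to accuracy $\alpha$, uniformly over a test class of Rademacher complexity $\sqrt{d/m}$ on $m$ points. The dependence on $N$ is polylogarithmic, whereas Hedge requires $\Omega(N^{1/4})$ samples. As a consequence, offline imitation under $Q^\pi$-realizability with any such class, convex or not, takes $\tilde O\big(\frac{d}{(1-\gamma)^4\epsilon^2}\big)$ samples and $O\big(\frac{\log A}{(1-\gamma)^4\epsilon^2}\big)$ calls to a linear optimization oracle.

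---

Value-based imitation learning aims to match an expert's return without modelling the expert. An actor proposes policies, and a critic searches a class $\mathcal Q$ for a value function under which the expert still looks better. Two assumptions are made on this class.

**Assumption 0.1** ($Q^\pi$-realizability). *Every $Q\in\mathcal Q$ has $\|Q\|_\infty\le\frac1{1-\gamma}$, and $Q^\pi\in\mathcal Q$ for every stationary policy $\pi$.*

Write $\mathcal F=(1-\gamma)\mathcal Q$, and let $\tau$ be the sample size.

**Assumption 0.2** (Capacity). *The functions in $\mathcal F$ take values in $[-1,1]$. There is $d\ge1$ such that for all $m\le\tau$, all pairs $(s_i,a_i)_{i\le m}$, and independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\sigma_if(s_i,a_i)\Big|\le\sqrt{dm}.$$

By Massart's lemma one can take $d=O(1+\log\mathcal N_\infty(\mathcal Q,\tau^{-1/2}))$. The assumption also covers classes of finite pseudo-dimension and norm-bounded kernel classes.

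The statistical obstacle comes from the actor. In SPOIL (Moulin et al., 2025), the actor runs Hedge at every state, so its policy is a function of up to $N$ critics. A union bound over these policies costs a factor $N\approx\epsilon^{-2}$ and gives an $\epsilon^{-4}$ rate for non-convex classes. The same growth slows soft policy iteration in offline reinforcement learning (Xie et al., 2021).

ILeNA (Anonymous, 2027) proposes to remove this factor through laziness. Its critic enumerates a cover of $\mathcal Q$ and seldom switches, and its actor responds to one critic at a time. Section 2.1 shows that this particular pair can fail to imitate. The proposal nevertheless raises a question that reaches beyond imitation.

> **Main Question.** Can an actor have optimal regret against every critic, and still move so little that evaluating all its policies costs about as much as evaluating one?

For Hedge these goals conflict. With step size $\eta$, its worst-case regret is at least of order $1/\eta$, and it can be made to move a constant distance about $\eta N$ times.

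**Our Contribution:** We answer the question positively.

1. One deterministic algorithm has minimax regret and polylogarithmic 2-variation on every bounded gain sequence (Theorem 4.1). The exponent 2 cannot be lowered, and some logarithmic growth is necessary (Proposition 4.2).
2. Every adaptive policy sequence with small 2-variation at each state can be evaluated online, on a fixed distribution, at nearly the worst-case price of one policy (Theorem 4.3). Against unrestricted bounded critics this is impossible for Hedge (Proposition 4.4).
3. Under Assumptions 0.1 and 0.2, our algorithm STILL imitates an arbitrary expert from $\tilde O(\epsilon^{-2})$ samples, with the same order of oracle calls as SPOIL (Theorem 4.5).

The first two results do not require the critic to optimize anything. They also apply to games that have no convex objective (Corollary 4.7).

## 1 Notation and Problem Setting

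The MDP has a finite but arbitrarily large state space $\mathcal S$, an action set $\mathcal A$ of size $A\ge2$, rewards in $[0,1]$, and discount $\gamma$. We write $V^\pi$ for the expected discounted return from the initial distribution, and $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$.

**Imitation Learning.** The learner receives $\tau$ independent pairs from the normalized discounted occupancy measure $\mu$ of an expert $\pi^E$, which may be history-dependent. Rewards and transitions are unknown. The goal is $V^{\pi^E}-V^{\bar\pi}\le\epsilon$ with probability $1-\delta$.

**Notations.** The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences. The symbol $\tilde O$ hides factors polylogarithmic in $N$, $A$, $1/\delta$, the horizon and the inverse accuracy. Throughout, $N=2^J$ with $J\ge1$, and $q=\max\{2,\log_2A\}$.

The *2-variation* of a finite sequence in a normed space is
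$$\mathsf{Var}(x)=\max_{n_0<n_1<\dots<n_k}\ \sum_{i=1}^k\|x_{n_i}-x_{n_{i-1}}\|^2 .$$
The maximum is over all subsequences, so a slow drift is charged as one large move. The square root of $\mathsf{Var}$ is a seminorm. On the simplex we use the $\ell_1$ norm.

Let $\mathsf{Moves}_\xi(x)$ be the largest $k$ for which some subsequence has all $k$ increments larger than $\xi$. Then $\mathsf{Moves}_\xi(x)\le\mathsf{Var}(x)/\xi^2$.

### 1.1 The Loss Function and the Oracle

Define $\mathcal L(\pi,f)=\mathbb E_{(s,a)\sim\mu}[f(s,a)-f(s,\pi)]$. For stationary $\pi$, the performance-difference lemma (Kakade & Langford, 2002; Moulin et al., 2025, Lemma 1) states
$$V^{\pi^E}-V^\pi=(1-\gamma)^{-2}\,\mathcal L\big(\pi,(1-\gamma)Q^\pi\big).\tag{1}$$

An *$\alpha$-oracle* takes $m$ pairs with real weights $w_i$ and returns an $f\in\mathcal F$ that maximizes $\sum_iw_if(s_i,a_i)$ up to $\alpha$. One least-squares fit to the targets $mw_i/(2\alpha)$ implements it: expand the square and use $0\le\sum_if(s_i,a_i)^2\le m$.

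## 2 Towards an Actor That Is Cheap to Evaluate

### 2.1 Why a Lazy Critic Is Not Enough

Take one state with a self-loop and three actions. The reward vector is either $r_1=(1,0,0.9)$ or $r_2=(0,1,0.9)$, and the expert plays action 3. The class $\mathcal Q=\{r_i+b\mathbf 1: i\in\{1,2\},\ 0\le b\le\frac{\gamma}{1-\gamma}\}$ satisfies Assumption 0.1 in both cases.

Run ILeNA with $\epsilon=0.1$. Its actor projects $\eta Q_{n-1}$ onto the simplex with $\eta\ge240$, so after the first round it plays only actions 1 and 2. The per-step rewards of its output under $r_1$ and $r_2$ therefore average to at most $0.5+0.4/N$. The data are identical in the two cases. In one of them, with probability at least $1/2$, the output loses more than $0.3/(1-\gamma)$ against the expert.

Hence Theorem 4.4 of Anonymous (2027) does not hold as stated. Its Lemma B.10 applies the guarantee of Hedge to losses that depend on Hedge's own realized draw. We use no result from that paper. In our approach the actor combines many critics, and it is the actor that moves little.

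### 2.2 From Regret and Reports to the Imitating Policy

We add a third party, the *monitor*, which holds the data. In round $n$:

1. The actor announces $\pi_n$.
2. The monitor reports a linear functional $\hat{\mathcal L}_n$.
3. The critic chooses $f_n$, and the actor receives the gain vector $f_n(s,\cdot)$ at each state $s$.

Let $\bar\pi=\frac1N\sum_n\pi_n$ be the state-wise average, and set
$$\mathsf{Reg}^\Pi=\max_{s,a}\frac1N\sum_n[f_n(s,a)-f_n(s,\pi_n)],\qquad \mathsf{Reg}^{\mathcal Q}=\sup_{f\in\mathcal F}\frac1N\sum_n[\hat{\mathcal L}_n(f)-\hat{\mathcal L}_n(f_n)].$$

**Proposition 2.1** (Core Proposition). *Suppose $f_n\in\operatorname{conv}\mathcal F$ and $|\hat{\mathcal L}_n(f)-\mathcal L(\pi_n,f)|\le2\alpha$ for all $n$ and $f\in\mathcal F$. Then*
$$\sup_{f\in\mathcal F}\mathcal L(\bar\pi,f)\le\underbrace{\mathsf{Reg}^\Pi+\mathsf{Reg}^{\mathcal Q}}_{\text{optimization gap}}+\underbrace{4\alpha}_{\text{statistical gap}}.$$

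*Proof.* By linearity the accuracy extends to $\operatorname{conv}\mathcal F$. For $f\in\mathcal F$,
$$\mathcal L(\bar\pi,f)\le\frac1N\sum_n\hat{\mathcal L}_n(f)+2\alpha\le\frac1N\sum_n\mathcal L(\pi_n,f_n)+\mathsf{Reg}^{\mathcal Q}+4\alpha.$$
The last average is the expectation under $\mu$ of a quantity bounded by $\mathsf{Reg}^\Pi$. ∎

It remains to produce $N$ accurate reports without drawing $N$ full batches.

## 3 Algorithm: STILL

STILL (**ST**eady **I**mitation **L**earning with **L**ayered estimates) combines a new actor with a monitor.

> **Algorithm 1: STILL**
>
> Let $\hat\mu$ be the empirical measure of the first $\lfloor\tau/2\rfloor$ pairs. Give the states of the remaining pairs to the monitor.
>
> For $n=1,\dots,N$:
> - Define $\pi_n(\cdot|s)$ by running Algorithm 2 on $f_1(s,\cdot),\dots,f_{n-1}(s,\cdot)$.
> - Obtain from the monitor a finitely supported signed measure $\hat\nu_n$ on $\mathcal S\times\mathcal A$.
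> - Let $f_n$ be the oracle's maximizer of $\hat{\mathcal L}_n(f)=\hat\mu(f)-\hat\nu_n(f)$.
>
> Return $\bar\pi$.

Policies are stored through their critics and computed at a state only when needed. Apart from oracle calls and evaluations of the $f_n$, the running time is polynomial in $\tau$, $N$ and $A$. The output policy needs no oracle.

### 3.1 The Steady Actor

A *block of level* $j\in\{0,\dots,J\}$ is a set of rounds $\{k2^j+1,\dots,(k+1)2^j\}$. Level $J$ has weight $\lambda_J=1$ and every other level has weight $\lambda_j=1/J$, so the weights sum to 2. Let $\psi(y)=\frac12\|y\|_q^2$, and write $h(U)=\sum_{n\in U}h_n$.

For $z\in\mathbb R^A$ with positive part $z_+$, define a point of the simplex and a correction vector by
$$\big(\operatorname{proj}(z),\,v(z)\big)=\begin{cases}\big(z_+/\|z_+\|_1,\ \operatorname{sign}z\big)&\text{if }\|z_+\|_1\ge1,\\ \big(z_++\frac{1-\|z_+\|_1}{A}\mathbf 1,\ -\mathbf 1\big)&\text{otherwise.}\end{cases}$$

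> **Algorithm 2: Steady Actor**
>
> Start the first phase at round $b=1$, with scale $R=R_0=4\sqrt{qN}$. In round $n$:
> 1. For each $j$, let $y_n^j=h(B\cap[b,n-1])$, where $B$ is the level-$j$ block containing $n$.
> 2. Set $z_n=\frac1R\sum_j\lambda_j\nabla\psi(y_n^j)$ and play $x_n=\operatorname{proj}(z_n)$.
> 3. Receive $g_n\in[-1,1]^A$ and set $h_n=g_n-v(z_n)$.
> 4. Update the energy $E_n=\sum_j\lambda_j\sum_{B\text{ of level }j}\psi\big(h(B\cap[b,n])\big)$.
> 5. If $E_n\ge4R^2$, start a new phase with $b=n+1$ and $R\leftarrow2R$.

At each time scale, the actor bets that the current trend will continue. It can move a great deal only when the energy is large. In that case its bets have put it at least $R$ ahead of every fixed action, and this lead pays for halving its speed. The speed is halved at most $J$ times.

### 3.2 The Monitor

The monitor first rounds the policies at every state and every resolution. Let $k^*=\lceil\log_2(2/\alpha)\rceil$. For $0\le k\le k^*$, put $\pi_1^k=\pi_1$ and
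$$\pi_n^k(\cdot|s)=\begin{cases}\pi_n(\cdot|s)&\text{if }\|\pi_n(\cdot|s)-\pi^k_{n-1}(\cdot|s)\|_1>2^{-k},\\ \pi^k_{n-1}(\cdot|s)&\text{otherwise.}\end{cases}$$
With $\pi_n^{-1}=0$, define
$$u_n^k=\frac{2^k}{3}\,(\pi_n^k-\pi_n^{k-1}),\qquad \beta_k=\frac{2^k\alpha}{6(k^*+1)}.$$
Coarse components seldom switch, while fine components need little accuracy.

The monitor runs one tracker on each sequence $u^k$, with accuracy $\beta_k$ and $L=c\log\frac N{\alpha\delta}$. From their reports $\hat\nu_n^k$ it forms $\hat\nu_n=\sum_k3\cdot2^{-k}\hat\nu_n^k$.

> **Algorithm 3: Tracker for $u_n:\mathcal S\to\mathbb R^A$, with accuracy $\beta$**
>
> Let $I=\lceil\log_2(4/\beta)\rceil$. Each level $i\in\{0,\dots,I\}$ has an anchor round $a_i$. Each level $i\ge1$ also has a hidden *detector* of $\lceil12L2^i\rceil$ states.
>
> To *reset* level $i$ in round $n$, set $a_i=n$ and replace its detector with fresh states. Then draw $m_i=\lceil c(d+L)I^22^{-i}/\beta^2\rceil$ further fresh states. Store their empirical estimate of $f\mapsto\mathbb E\langle D_i(s),f(s,\cdot)\rangle$, where $D_0=u_{a_0}$ and $D_i=u_{a_i}-u_{a_{i-1}}$.
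>
> In round 1, reset all levels in increasing order.
>
> In round $n>1$, level $i\ge1$ *fires* if $u_n(s)\ne u_{a_i}(s)$ on more than a $2^{-i-1}$ fraction of its detector. If any level fires, reset the smallest such level and all larger levels, in increasing order.
>
> Report the sum of the stored estimates.

## 4 Analysis

All proofs for this section are in Appendix B.

### 4.1 Optimal Regret with Little Movement

**Theorem 4.1.** *Algorithm 2 uses $O(A\log N)$ arithmetic operations per round. For every sequence $g_1,\dots,g_N\in[-1,1]^A$,*
$$\max_a\sum_{n=1}^N\big(g_n(a)-\langle x_n,g_n\rangle\big)\le6\sqrt{qN},\qquad\mathsf{Var}(x)\le12000\,q^2J^3.$$
*A variant satisfies the same two bounds with $q=1$ on any nonempty closed convex subset of the unit ball of a Hilbert space, for gains of norm at most one.*

**Proposition 4.2.** *Suppose a deterministic algorithm over three actions has regret at most $\mathcal R\ge1$ on every sequence of $N$ gains in $[-1,1]^3$.*

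*(i) For each $\xi>0$, some sequence forces $\mathsf{Moves}_\xi+1\ge\frac1{6(\xi+\mathcal R/N)^2}$.*

*(ii) Some sequence forces $\mathsf{Moves}_{1/2}\ge\log_4(N/\mathcal R)-2$.*

Among deterministic algorithms with regret $O(\sqrt N)$, the steady actor therefore has the smallest worst-case number of moves, up to logarithms, at all resolutions $N^{-1/2}\le\xi\le1/2$ simultaneously. Taking $\xi=N^{-1/2}$ shows that variation with any exponent below 2 must grow polynomially in $N$.

### 4.2 Evaluating Every Iterate

**Theorem 4.3.** *Let Assumption 0.2 hold, let $\alpha,\delta\in(0,\frac12]$ and $\Lambda\ge1$, and let the monitor hold independent states from any distribution $\nu$. Suppose each $\pi_n$ is chosen arbitrarily from the earlier reports and independent randomness, subject to*
$$\mathsf{Var}\big(\pi_1(\cdot|s),\dots,\pi_N(\cdot|s)\big)\le\Lambda\quad\text{for every }s.$$
*Suppose the monitor's sample size $\tau$ satisfies*
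$$\tau\ge\frac{c\,\Lambda}{\alpha^2}\Big(d+\log\frac N{\alpha\delta}\Big)\log^6\frac1\alpha.\tag{2}$$
*Then, with probability at least $1-\delta$,*
$$\max_{n\le N}\ \sup_{f\in\mathcal F}\big|\hat\nu_n(f)-\mathbb E_{s\sim\nu}f(s,\pi_n)\big|\le\alpha.$$

For the steady actor the hypothesis holds with $\Lambda=12000q^2J^3$, whichever functions $f_n:\mathcal S\times\mathcal A\to[-1,1]$ the critic plays. These functions need not belong to $\mathcal F$, and the critic may deliberately try to overfit the reports.

No monitor can do this for the usual actors. Call an online algorithm *idle* if a zero gain vector leaves its internal state unchanged. Hedge and projected gradient ascent with fixed step sizes are idle.

**Proposition 4.4.** *Suppose a deterministic idle algorithm over two actions makes $K$ upcrossings of $[\frac13,\frac23]$ in its probability of action 1, on some gain sequence of length $N/2$. Run it at every state. Consider monitors that are accurate for the single test $\mathbf 1\{a=1\}$ to a small absolute constant, in all rounds, with probability $2/3$. Any such monitor that works for all finite state spaces, distributions and bounded critics needs $\Omega(\sqrt K)$ samples. For Hedge with step size $\Theta(N^{-1/2})$, this is $\Omega(N^{1/4})$.*

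### 4.3 Consequences for Imitation and Games

**Theorem 4.5.** *Let Assumptions 0.1 and 0.2 hold, and let $0<\epsilon\le\frac1{1-\gamma}$ and $\delta\in(0,\frac12]$. Put $\alpha=(1-\gamma)^2\epsilon/6$, and let $N$ be the least power of two that is at least $36q/\alpha^2$. Suppose $\tau$ satisfies (2) with $\Lambda=12000q^2J^3$, for which*
$$\tau=\tilde O\Big(\frac{d}{(1-\gamma)^4\epsilon^2}\Big)$$
*suffices. Then STILL makes $N$ calls to an $\alpha$-oracle, and $V^{\pi^E}-V^{\bar\pi}\le\epsilon$ with probability at least $1-\delta$.*

The layer-by-layer scheme of Viano et al. (2026) carries this result to the interactive setting, where only the expert's value function must be realizable.

**Corollary 4.6.** *Consider an episodic MDP of horizon $H$ with a Markov expert that can be queried along the learner's rollouts. At each layer $t$, suppose $Q_t^{\pi^E}\in\mathcal Q_t$, where $\mathcal Q_t/Q_{\max}$ satisfies Assumption 0.2 and has an oracle. Then $\tilde O(H^3Q_{\max}^2d/\epsilon^2)$ expert queries and polynomially many oracle calls give suboptimality at most $\epsilon$ with probability $1-\delta$.*

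The last consequence has no zero-sum structure. A population has types $s\sim\nu$, and a policy $\pi$ induces the statistics $M(\pi)=(\mathbb E_\nu f(s,\pi))_{f\in\mathcal F}$.

**Corollary 4.7.** *Let Assumption 0.2 hold. Let $U(s,a,M)\in[-1,1]$ be any known payoff that is 1-Lipschitz in $M\in\mathbb R^{\mathcal F}$ for the supremum norm. From $\tilde O(d/\alpha^2)$ sampled types one obtains, with probability $1-\delta$, an approximate coarse correlated equilibrium $\pi_1,\dots,\pi_N$:*
$$\max_{s,a}\frac1N\sum_n\big[U(s,a,M(\pi_n))-U(s,\pi_n,M(\pi_n))\big]\le3\alpha.$$

## 5 Discussion

**Samples and Computation.** With a steady actor, additional rounds cost only polylogarithmically many additional samples. By Proposition 2.1, the oracle can be replaced by any no-regret critic over $\operatorname{conv}\mathcal F$ that works from the reports. A critic that needs polynomially more rounds changes the sample bound only in its logarithmic factors.

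**Limitations and Future Work.** We have not optimized the constants or logarithms, and they are large. The best 2-variation at minimax regret lies between $\log N$ and $\log^3N$ for a fixed number of actions. The monitor requires a fixed sampling distribution and unused states that are hidden from the critic. The actor's running time is linear in $A$. We do not claim that the horizon dependence in Theorem 4.5 is optimal.

## A Related Work

**Value-based imitation.** We take the pairing of a state-wise actor with a best-responding critic from Moulin et al. (2025). Allowing a general no-regret critic, and using laziness for statistical purposes, come from Anonymous (2027). Multiplicative weights over a reward class attains an $\epsilon^{-2}$ rate with known dynamics (Syed & Schapire, 2007) and in contextual bandits (Joshi et al., 2025), but enumerates the class. For related problems with binary outcomes, Ghai & Singh (2024) reuse samples across boosting rounds, and Okoroafor et al. (2025) give oracle-efficient omnipredictors with near-optimal sample complexity.

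| Algorithm | Access to $\mathcal Q$ | Samples, up to logarithms |
|---|---|---|
| SPOIL | oracle | $\log\mathcal N_\infty/((1-\gamma)^8\epsilon^4)$ |
| ILeNA (claimed; see Section 2.1) | enumerates a cover | $\log\mathcal N_\infty/((1-\gamma)^4\epsilon^2)$ |
| STILL (Theorem 4.5) | oracle | $d/((1-\gamma)^4\epsilon^2)$, with $d\lesssim1+\log\mathcal N_\infty$ |

*Table 1: Offline imitation under $Q^\pi$-realizability with a non-convex class.*

**Lazy online learning.** Earlier work limits exact switches or total path length (Kalai & Vempala, 2005; Altschuler & Talwar, 2018; Chen et al., 2020). Against adaptive opponents, $K$ exact switches force regret of order $N/\sqrt K$. We are not aware of an earlier algorithm that combines $O(\sqrt N)$ regret with polylogarithmic 2-variation.

Our actor borrows dyadic intervals (Daniely et al., 2015), the addition of unconstrained learners (Cutkosky, 2019), and the constraint reduction of Cutkosky & Orabona (2018). The variation estimate uses the classical Rademacher–Menshov decomposition. The new step is to turn movement into negative regret, which then pays for slowing down. Proposition 4.2(i) adapts the orthogonal adversary of Abernethy et al. (2008) and Chen et al. (2020).

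**Adaptive estimation.** Estimating differences from anchors is familiar from variance reduction (Fang et al., 2018) and robust streaming (Woodruff & Zhou, 2021). Reusing a holdout until its first alarm follows Blum & Hardt (2015) and Dwork et al. (2015). Our state-wise rounding makes these tools applicable under a 2-variation bound alone.

## B Omitted Proofs and Lemmas

### B.1 The Steady Actor

*Proof of Theorem 4.1.* The $J+1$ sums $y_n^j$ and the energy can be updated incrementally, which gives the running time.

Let $p$ be conjugate to $q$. The map $\nabla\psi$ is $(q-1)$-Lipschitz from $\ell_q$ to $\ell_p$ (Beck, 2017, Example 5.11). In particular,
$$\psi(y+h)\le\psi(y)+\langle\nabla\psi(y),h\rangle+\tfrac q2\|h\|_q^2.\tag{3}$$
Since $A^{1/q}\le2$, we have $\|z\|_1\le2\|z\|_p$ and $\|h_n\|_q\le2\|h_n\|_\infty\le4$.

**Step 1: removing the constraint.** We can write
$$\operatorname{proj}(z)=\frac{z_+}{\max\{1,\|z_+\|_1\}}+(1-\|z_+\|_1)_+\frac{\mathbf 1}{A}.$$
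Radial retraction onto a unit ball is 2-Lipschitz in any norm, and the second term is 1-Lipschitz. So $\operatorname{proj}$ is 3-Lipschitz in $\ell_1$.

Let $z_-=z_+-z$. For any $u$ in the simplex,
$$\|z-\operatorname{proj}(z)\|_1\le\|z_-\|_1+\big|\|z_+\|_1-1\big|\le\langle v(z),z-u\rangle.$$
For the second inequality, the right side is at least $\|z\|_1-1$ when $\|z_+\|_1\ge1$, and equals $1-\|z_+\|_1+\|z_-\|_1$ otherwise. Therefore
$$\langle u-x_n,g_n\rangle\le\langle u-z_n,g_n\rangle+\|z_n-x_n\|_1\le\langle u-z_n,h_n\rangle.\tag{4}$$

**Step 2: regret.** Each phase starts with zero energy. In round $n$, only the blocks containing $n$ change their contribution. By (3) and $\sum_j\lambda_j=2$, the energy increases by at most $R\langle z_n,h_n\rangle+16q$.

Consider a phase $P$ with scale $R$ and final energy $E$. The level-$J$ term of the energy gives $\langle u,h(P)\rangle\le\|h(P)\|_q\le\sqrt{2E}$. Hence
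$$\sum_{n\in P}\langle u-z_n,h_n\rangle\le\Big(\sqrt{2E}-\frac ER\Big)+\frac{16q|P|}{R}.$$
The bracket is at most $R/2$ for all $E\ge0$. It decreases for $E\ge R^2/2$, so when $E\ge4R^2$ it is at most $(2\sqrt2-4)R\le-R$.

If there is one phase, the bracket is at most $R_0/2$. If there are several and the last has scale $R$, its bracket is cancelled by the preceding one, which is at most $-R/2$. All earlier brackets are negative. The remaining terms sum to at most $16qN/R_0=R_0$. By (4), the regret is at most $\frac32R_0=6\sqrt{qN}$.

**Step 3: number of phases.** A block $B$ has $\psi(h(B\cap[b,n]))\le8|B|^2$, so the energy never exceeds $16N^2$. A phase with scale $2^kR_0$ can reach its threshold only if $64\cdot4^kqN\le16N^2$, which implies $k+1\le J/2$. There are thus at most $\lfloor J/2\rfloor+1\le J$ phases.

**Step 4: variation within a phase $[b,e]$.** The phase did not end before round $e$, so the energy accumulated on $[b,e-1]$ is below $4R^2$. Since every $\lambda_j\ge1/J$,
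$$\sum_{\text{blocks }B\subseteq[b,e-1]}\|h(B)\|_q^2\le8JR^2.$$
Every interval is a disjoint union of at most $2J$ blocks, and disjoint intervals use distinct blocks. By Cauchy–Schwarz, any family of disjoint intervals $U\subseteq[b,e-1]$ satisfies
$$\sum_U\|h(U)\|_q^2\le W:=16J^2R^2.\tag{5}$$

Fix $j$, and write $y_n^j=h(U_n)$ with $U_n$ the interval in line 1 of Algorithm 2. Take a subsequence of $[b,e]$, and consider its consecutive terms $n<n'$.

- If $n$ and $n'$ share a level-$j$ block, then $y_{n'}^j-y_n^j=h([n,n'-1])$. These intervals are disjoint.
- Otherwise, $\|y_{n'}^j-y_n^j\|_q^2\le2\|h(U_n)\|_q^2+2\|h(U_{n'})\|_q^2$. Over all such pairs, the intervals $U_n$ lie in distinct level-$j$ blocks, and so do the intervals $U_{n'}$.

Applying (5) to these three families gives $\mathsf{Var}(y^j)\le5W$ on the phase, in $\ell_q$.

By Step 1, increments of $x$ in $\ell_1$ are at most 6 times those of $z$ in $\ell_p$. The seminorm property and the Lipschitz bound on $\nabla\psi$ then give, on the phase,
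$$\sqrt{\mathsf{Var}(x)}\le\frac6R\sum_j\lambda_j\,q\sqrt{5W}=12\sqrt{80}\,qJ.$$

**Step 5: total variation.** In any subsequence, fewer than $J$ increments cross a phase boundary, and each contributes at most 4. Hence $\mathsf{Var}(x)\le11520q^2J^3+4J\le12000q^2J^3$.

For the Hilbert variant, take $\psi=\frac12\|\cdot\|^2$ and let $\operatorname{proj}$ be the metric projection. Let $v(z)$ be the unit vector along $z-\operatorname{proj}(z)$, or zero if that difference vanishes. The projection is 1-Lipschitz, and $\langle v(z),z-u\rangle\ge\|z-\operatorname{proj}(z)\|$ for feasible $u$. All five steps apply with the Hilbert norm and with $q=1$ in the constants. ∎

### B.2 The Monitor

We use Talagrand's inequality in the following form (Bousquet, 2002). Consider a class of functions bounded by 2, with variances at most $\sigma^2$. Let $Z$ be the supremum of the absolute deviations of their empirical means on $m$ independent points. Then, with probability at least $1-e^{-L}$,
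$$Z\le2\,\mathbb EZ+c\big(\sigma\sqrt{L/m}+L/m\big).\tag{6}$$

**Lemma B.1.** *Fix $D:\mathcal S\to\mathbb R^A$ with $\|D(s)\|_1\le2$ and $\nu(D\ne0)\le\theta$. Estimate $\mathbb E_\nu\langle D(s),f(s,\cdot)\rangle$ from $m\le\tau$ independent states. With probability at least $1-e^{-L}$, the error is at most $c\big(\sqrt{\theta(d+L)/m}+L/m\big)$ for all $f\in\mathcal F$.*

*Proof.* Condition on the states, and suppose that $k$ of them have $D(s_i)\ne0$. Each corresponding vector $D(s_i)/2$ is the mean of a random signed coordinate vector. Jensen's inequality and Assumption 0.2 give
$$\mathbb E_\sigma\sup_f\Big|\sum_i\sigma_i\langle D(s_i),f(s_i,\cdot)\rangle\Big|\le2\sqrt{dk}.$$
Since $\mathbb Ek\le m\theta$, symmetrization yields $\mathbb EZ\le4\sqrt{d\theta/m}$. Apply (6) with $\sigma^2=4\theta$. ∎

**Lemma B.2.** *Let $\beta\in(0,1]$ and $K,L\ge1$. Let $u_1,\dots,u_N$ be chosen adaptively from the tracker's reports and independent randomness. Suppose $\|u_n(s)\|_1\le1$, and that $u_n(s)$ changes at most $K$ times for each $s$. With probability at least $1-2(I+1)N^2e^{-L}$, the tracker uses at most $cK(d+L)I^3/\beta^2$ states, assuming this number is at most $\tau$, and every report is within $\beta$ of $\mathbb E_\nu\langle u_n(s),f(s,\cdot)\rangle$ for all $f\in\mathcal F$.*

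*Proof.* Give the tracker an unlimited supply of states. On the good event below it stays within the stated budget, so this changes nothing. We may then draw in advance an independent detector and estimation batch for every level and round.

**Detectors.** A level-$i$ detector *errs* in round $n$ if either

- it fires while $\nu(u_n\ne u_{a_i})<2^{-i-2}$, or
- it does not fire while $\nu(u_n\ne u_{a_i})>2^{-i}$.

For a fixed set of states, the multiplicative Chernoff bounds give error probability at most $e^{-L}$, because the detector has at least $12L2^i$ points.

To handle adaptivity, fix one detector. Condition on all other batches and all outside randomness. Consider the fictitious run in which this detector never fires. That run does not depend on the detector's points, and it presents the detector with at most $N$ sets.

The true run presents the same sets up to and including the detector's first firing, after which the detector is discarded. So this detector errs with probability at most $Ne^{-L}$. There are at most $IN$ detectors.

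**Estimation batches.** Each $D_i$ is determined before its batch is read, so Lemma B.1 applies conditionally on the past. There are at most $(I+1)N$ such batches. With the stated probability, no detector errs and Lemma B.1 holds for every batch. We work on this event.

**Accuracy.** When level $i\ge2$ is reset, there are two cases. Either level $i-1$ has just been reset and $D_i=0$, or level $i-1$ did not fire and $\nu(D_i\ne0)\le2^{1-i}$. The last bound is trivial for $i\le1$.

Using $2^i\le8/\beta$, Lemma B.1 and the choice of $m_i$ bound the error of each stored estimate by $\beta/(2(I+1))$. The function $D_i$ stays fixed until level $i$ is reset again, and $\sum_iD_i=u_{a_I}$.

At the time of each report, level $I$ has either just been reset or has not fired. Replacing $u_{a_I}$ by $u_n$ therefore costs at most $2\cdot2^{-I}\le\beta/2$. The total error is at most $\beta$.

**Sample size.** If level $i$ fires in round $n$, then states of total mass at least $2^{-i-2}$ have changed during $(a_i,n]$. These intervals are disjoint, and each state changes at most $K$ times. So level $i$ fires at most $4K2^i$ times.

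Level $i$ is thus reset at most $1+\sum_{i'\le i}4K2^{i'}\le9K2^i$ times. The number of states used is at most
$$\sum_{i=0}^I9K2^i\big(\lceil12L2^i\rceil+m_i\big)\le\frac{cK(d+L)I^3}{\beta^2}.\qquad∎$$

*Proof of Theorem 4.3.* At every state, $\|\pi_n^k-\pi_n\|_1\le2^{-k}$. Round 1 and the rounds in which $\pi^k(\cdot|s)$ changes form a subsequence along which $\pi_n(\cdot|s)$ has increments larger than $2^{-k}$. There are therefore at most $\Lambda4^k$ changes.

It follows that $\|u_n^k(s)\|_1\le1$ and that $u_n^k(s)$ changes at most $K_k=2\Lambda4^k$ times. Also $\beta_k\le1$, and every tracker has $I=O(\log\frac1\alpha)$.

Apply Lemma B.2 to each tracker, treating the other trackers' samples as outside randomness. By the choice of $L$, all of them succeed with probability at least $1-\delta$. Since $\pi_n^{k^*}=\sum_k3\cdot2^{-k}u_n^k$, the error of $\hat\nu_n$ is at most
$$\sum_{k=0}^{k^*}3\cdot2^{-k}\beta_k+2^{-k^*}\le\alpha.$$
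Finally, $K_k/\beta_k^2=72\Lambda(k^*+1)^2/\alpha^2$ for every $k$. Summing the $k^*+1$ sample sizes gives (2). ∎

### B.3 Proofs of the Consequences

*Proof of Theorem 4.5.* By symmetrization, Assumption 0.2 and (6), we have $\sup_f|\hat\mu(f)-\mathbb E_\mu f|\le\alpha$ with probability at least $1-\delta/2$.

The measure $\hat\mu$ is independent of the monitor's states. Theorems 4.1 and 4.3, with $\nu$ the state marginal of $\mu$, make every $\hat\nu_n$ accurate to $\alpha$ with probability at least $1-\delta/2$. Halving the sample and $\delta$ changes only the constant in (2).

The oracle gives $\mathsf{Reg}^{\mathcal Q}\le\alpha$, and Theorem 4.1 gives $\mathsf{Reg}^\Pi\le6\sqrt{q/N}\le\alpha$. By Proposition 2.1,
$$\sup_{f\in\mathcal F}\mathcal L(\bar\pi,f)\le6\alpha.\tag{7}$$
Up to this point, $\mu$ could be any distribution of pairs. Now take $f=(1-\gamma)Q^{\bar\pi}$ and apply (1). ∎

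*Proof of Corollary 4.6.* Learn the layers in increasing order. At layer $t$, roll in with the decision rules already learned and query the expert. This gives independent pairs from a fixed distribution $\mu_t$.

Apply (7) to the class $\mathcal Q_t/Q_{\max}$, with $\alpha=\epsilon/(6HQ_{\max})$ and failure probability $\delta/H$. By the performance-difference lemma, the final suboptimality equals
$$\sum_{t=1}^H\mathbb E_{\mu_t}\big[Q_t^{\pi^E}(s,a)-Q_t^{\pi^E}(s,\bar\pi_t)\big]\le6HQ_{\max}\alpha=\epsilon.$$
Each layer uses $\tilde O(d/\alpha^2)$ queries. ∎

*Proof of Corollary 4.7.* Let $N$ be the least power of two that is at least $36q/\alpha^2$. At type $s$, feed the steady actor the gains $U(s,\cdot,(\hat\nu_n(f))_{f\in\mathcal F})$. Its average regret is at most $\alpha$. By Theorem 4.3 these gains are uniformly within $\alpha$ of the true payoffs, which adds at most $2\alpha$. ∎

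### B.4 Lower Bounds

*Proof of Proposition 4.2.* (i) Divide the rounds into segments. At the start of a segment, let $x$ be the current play and $G$ the sum of past gains. In the plane $\{g:\sum_ag(a)=0\}$, choose a Euclidean unit vector $g$ with $\langle g,x\rangle=0$ and $\langle g,G\rangle\ge0$. Repeat $g$ until the first round with $\|x_n-x\|_1>\xi$, which starts the next segment.

The learner gains at most $\xi$ per round. Let the segment lengths be $N_1,\dots,N_k$, so that $k\le\mathsf{Moves}_\xi+1$. The final sum satisfies $\|G\|_2^2\ge\sum_iN_i^2\ge N^2/k$.

A vector in $\mathbb R^3$ whose coordinates sum to zero has largest coordinate at least $1/\sqrt6$ times its Euclidean norm. Hence $\mathcal R\ge N/\sqrt{6k}-\xi N$, which rearranges to the claim.

(ii) Padding with zero gains shows that the regret is at most $\mathcal R$ on every prefix. Alternate the target between actions 1 and 2. Give gain 1 to the target and 0 to the others, until the first round in which the learner puts mass at least $2/3$ on the target. That round starts the next stage.

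Suppose a stage starts after $t$ rounds. The regret against its target starts at $-t$ or more, and grows by more than $1/3$ per round. The stage therefore lasts at most $3(\mathcal R+t)$ rounds.

So the first $k$ stages take at most $(4^k-1)\mathcal R$ rounds, and at least $\lfloor\log_4(N/\mathcal R)\rfloor$ stages finish. The plays that end consecutive stages are at $\ell_1$ distance at least $2/3$. ∎

*Proof of Proposition 4.4.* We use the information-theoretic lower bound of Steinke & Ullman (2015). There are absolute constants $c_0,\alpha_0>0$ with the following property. For each $m$ there is a finite domain on which no mechanism holding $m$ independent samples can, for every distribution and analyst, estimate the means of $c_0m^2$ adaptively chosen $\{0,1\}$-valued queries, all to within $\alpha_0$, with probability $2/3$.

Take that domain as the state space. Let $l_1<e_1<\dots<l_K<e_K$ be the start and end times of the upcrossings on the given gain sequence. Before the $k$-th query $\varphi$, advance every state to position $l_k$ of that sequence.

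Feed the gains of rounds $l_k,\dots,e_k-1$ to the states with $\varphi(s)=1$, and zero gains to the others. The resulting policy satisfies
$$\pi(1|s)=x_{l_k}(1)+\big(x_{e_k}(1)-x_{l_k}(1)\big)\varphi(s).$$
The coefficient of $\varphi$ is at least $1/3$. A report accurate to $\alpha_0/3$ therefore answers the query to within $\alpha_0$.

Next advance the remaining states to position $e_k$, feeding zeros to those already there, and continue. The whole simulation takes at most $N$ rounds and answers $K$ adaptive queries. A monitor with $m$ samples must therefore have $K<c_0m^2$.

Hedge with step size $\Theta(N^{-1/2})$ can be driven across $[\frac13,\frac23]$ and back in $O(\sqrt N)$ rounds. For it, $K=\Omega(\sqrt N)$ and $m=\Omega(N^{1/4})$. ∎
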